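# The Best Ratio, up to a Constant, for Maximizing Approximately $k$-Submodular Functions under Individual Size and Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Chan, Loukides and Li showed that greedy maximizes an $\varepsilon$-approximately $k$-submodular function under individual size constraints $B_1,\dots,B_k$ with a ratio of order $1/(1+\varepsilon B)$, where $B=\sum_iB_i$. We determine how far this can be improved when $\varepsilon\le1/2$ and only the approximate function can be queried. Let the ground set have $n\ge B$ elements, and allow $Q\ge C(nk)^9$ queries, where $C$ is an absolute constant. Then the best ratio is, within absolute constant factors, the largest $\rho\le1$ such that
$$\varepsilon\rho\sum_{i=1}^kB_i\ln\Big(1+\varepsilon\big(\rho n/B_i-1\big)_+\Big)\le\ln Q .$$
This is a special case of a characterization that holds for every matroid on the element–type pairs. The algorithm matching our lower bound takes exponential time. For individual and group size constraints with $B\le n$, we also give a polynomial-time algorithm whose ratio is within a logarithmic factor of the best possible with polynomially many queries.

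## 1 Introduction

In $k$-submodular maximization, each element of a ground set $V$ of size $n$ receives one of $k$ types or stays unassigned. We write such an *assignment* as a set $X\subseteq V\times[k]$ of *pairs*, with at most one pair per element. For a pair $m$ whose element is unassigned in $X$, let $\Delta_mf(X)=f(X\cup\{m\})-f(X)$. By [15], a function $f$ on assignments is *monotone $k$-submodular* exactly when
$$\Delta_mf(X)\ge\Delta_mf(Y)\ge0$$
for all assignments $X\subseteq Y$ and all $m$ whose element is unassigned in $Y$. We assume $f(\emptyset)=0$.

Zheng, Chan, Loukides and Li [17] call $F$ *$\varepsilon$-approximately $k$-submodular* ($\varepsilon$-AS) if $(1-\varepsilon)f\le F\le(1+\varepsilon)f$ for some such $f$. They maximize $F$ under a *total size* (TS) constraint $|X|\le B$, and under *individual size* (IS) constraints, which allow $B_i$ pairs of type $i$. They also propose *group size* constraints, which include both. Here the types are partitioned into groups, and group $g$, with $k_g$ types, may be used $B_g\ge1$ times. In all three cases, their greedy guarantee has order $1/(1+\varepsilon B)$, where $B$ is the sum of the budgets. This leaves two questions.

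> **Q1.** *For which budgets is the order $1/(1+\varepsilon B)$ the best that any algorithm can achieve?*
>
> **Q2.** *What is the best ratio for the remaining budgets, and how does it depend on the number of queries?*

| IS budgets, with $B\le n$ | Best ratio |
|---|---|
| $B\cdot\max_iB_i\le n^{1-\gamma}$, for fixed $\gamma\in(0,1)$ | $\Theta\big(\min\{1,\frac1{\varepsilon B}\}\big)$ |
| $k=n$ and all $B_i=1$ | $\Theta\big(\min\{1,\frac{\log n}{\varepsilon n\log\log n}\}\big)$ |
| All $B_i=b$, with $kb^2\ge n\ln n$ | $\Theta\big(\min\{1,\frac bn+\frac1\varepsilon\sqrt{\frac{\log n}{nk}}\}\big)$ |
| Arbitrary | $\Theta(\rho_Q)$, given by (1.2) and (1.3) |

**Table 1.** Best ratios for $\varepsilon$-AS functions with $0<\varepsilon\le1/2$, using $Q$ queries to $F$, where $C(nk)^9\le Q\le n^{O(1)}$.

**Applications.** The examples in [17] are sensor placement with noisy measurements and influence maximization with uncertain influence. Budgets in these settings need not be equal: one may own many cheap sensors and a few expensive ones. We show that the division of the budget alone can change the achievable ratio by a polynomial factor.

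**Our Contributions.** We answer both questions in a wider setting. Fix a matroid $\mathcal M$ of positive rank on $V\times[k]$. Let $\mathcal I$ be the family of assignments that are independent in $\mathcal M$, which we call *feasible*. Let $P$ be the convex hull of their incidence vectors. Group size constraints arise from partition matroids.

An algorithm knows $\mathcal M$ and $\varepsilon$. It may query $F$ on any assignment, feasible or not, but has no access to $f$. It has ratio $\alpha$ if, for every $\varepsilon$-AS function $F$, it returns a feasible $X$ with $\mathbb E F(X)\ge\alpha\max_{S\in\mathcal I}F(S)$. Let $\alpha^*(Q)$ be the supremum of the ratios of randomized algorithms that make at most $Q$ queries.

Write $z_+=\max\{z,0\}$. For $0<\rho\le1$, put $w_\rho(t)=\ln(1+\varepsilon(\rho/t-1)_+)$, with $w_\rho(0)=\infty$. Define
$$\Lambda(\rho)=\varepsilon\rho\,\min_{p\in P}\,\max_{S\in\mathcal I}\,\sum_{m\in S}w_\rho(p_m),\tag{1.1}$$
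$$\rho_Q=\sup\{\rho\in(0,1]:\Lambda(\rho)\le\ln Q\}.\tag{1.2}$$
Informally, $p_m$ is the rate at which an algorithm tries the pair $m$. Pairs tried at rate $\rho$ or more are collected often enough by chance. For the other pairs of a good solution, the rate must rise by about $\varepsilon\rho$ before the gain is visible through the error. Then $\Lambda(\rho)$ measures how unlikely a random query is to show such a rise.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all $n,k$ with $nk\ge2$, every matroid $\mathcal M$ as above, every $0<\varepsilon\le1/2$ and every $Q\ge C(nk)^9$,*
$$c\,\rho_Q\le\alpha^*(Q)\le85\,\rho_Q .$$

For group size constraints with $B\le n$, we show that
$$\Lambda(\rho)=\varepsilon\rho\sum_gB_g\ln\Big(1+\varepsilon\big(\rho nk_g/B_g-1\big)_+\Big).\tag{1.3}$$
Table 1 lists some consequences. Its first row shows that the IS guarantee of [17] has the optimal order for small budgets. For other budgets it can be improved by a polynomial factor. Moreover, IS constraints can be polynomially easier or polynomially harder than the TS constraint with the same $n$, $k$, $B$ and $\varepsilon$.

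Theorem 1.1 concerns queries, and its algorithm enumerates exponentially many sets. For group size constraints with $B\le n$, we give a polynomial-time algorithm whose ratio is within $O(\log Q)$ of $\alpha^*(Q)$.

**Organization.** Section 2 reviews earlier work, and Section 3 collects basic facts. Section 4 proves the lower bound, and Section 5 gives the matching algorithm. Section 6 treats size constraints, and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Related Work

With an exact oracle, Ohsaka and Yoshida [12] obtained ratios $1/2$ for TS and $1/3$ for IS. Without constraints, the ratio $k/(2k-1)$ of Iwata, Tanigawa and Yoshida [10] is optimal, as shown by Chen [7]. Besides [17], inexact $k$-submodular oracles appear in the streaming algorithms of Nguyen and Thai [11] and in the work on fairness of Zhu, Basu and Pavan [18]. The guarantees in [18] also decay with $\varepsilon B$.

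The closest lower bounds are for $k=1$ under a cardinality constraint. Hassidim and Singer [8] ruled out constant ratios for constant adversarial error. Horel and Singer [9] considered $\varepsilon\ge n^{\beta-1/2}$ and $B=n^{1-\beta/2}$. They showed that beating $2n^{-\beta/2}$ then takes $2^{\Omega(n^{\beta/2})}$ queries. They also proved greedy guarantees of order $1/(1+\varepsilon B)$ for matroids of rank $B$. We know of no published lower bound that depends on the individual budgets.

Our hard functions build on the coverage construction of [9], which counts the members of a hidden random set and adds a constant. The new ingredient is a choice of nonuniform probabilities and weights, obtained from a concave program over $P$, that makes the construction tight for each matroid.

Our algorithms use continuous greedy [3] on the $k$-submodular multilinear extension of Wang and Zhou [14]. The rounding adapts a contention resolution scheme of Chekuri, Vondrák and Zenklusen [6]. Risteski and Li [13] used smoothing against adversarial error in convex optimization. Chatterjee and Diaconis [4] related the cost of importance sampling to relative entropy. Lemma 4.4 is a standard argument from posted pricing [5, 16].

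## 3 Preliminaries

Throughout, $0<\varepsilon\le1/2$ and $N=nk\ge2$. Let $U$ be the set of pairs $m$ with $\{m\}\in\mathcal I$. We regard $P$ as a subset of $\mathbb R^U$. It contains $0$ and the vector $\mathbf 1/N$. For a vector $w$, write $w(S)=\sum_{m\in S}w_m$.

**Lemma 3.1.**

(a) *$\Lambda(\theta\rho)\le\theta\Lambda(\rho)$ for $0<\theta\le1$.*

(b) *If $Q\ge2$, then $\rho_Q\ge\min\{1,1/(\varepsilon N)\}\ge1/N$.*

(c) *For group size constraints with $B\le n$, the vector equal to $p_g=B_g/(nk_g)$ on the pairs of each group $g$ lies in $P$, and (1.3) holds.*

We use two facts about a monotone submodular function $\psi$ on the subsets of a set $S$, with $\psi(\emptyset)=0$, and a random subset $A\subseteq S$.

* **(F1)** If every member of $S$ lies in $A$ with probability at least $\sigma$, then $\mathbb E\psi(A)\ge\sigma\psi(S)$. Indeed, in a fixed order of $S$, each member of $A$ adds at least its marginal gain over all its predecessors in $S$.
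* **(F2)** If $A'$ has the same marginal probabilities as $A$ and independent coordinates, then $\mathbb E\psi(A')\ge(1-1/e)\,\mathbb E\psi(A)$. This is the correlation gap bound [2].

For $x\in P$, let $R_x$ be the random assignment in which each element $e$ independently takes type $i$ with probability $x_{(e,i)}$. It stays unassigned with the remaining probability $u_e$. For a function $G$ on assignments, put $\widetilde G(x)=\mathbb EG(R_x)$. The function $\widetilde f$ is nondecreasing.

For assignments $X$ and $A$, let $X\oplus A$ consist of $X$ and those pairs of $A$ whose elements are unassigned in $X$. On the subsets of any fixed assignment, $A\mapsto f(X\oplus A)-f(X)$ is monotone and submodular. If $x\in P/4$, then every $u_e\ge3/4$. So (F1) and monotonicity give
$$\mathbb Ef(R_x\oplus O)\ge\tfrac34f(O)\qquad\text{for all }O\in\mathcal I.\tag{3.1}$$

Finally, let $M=\max_{m\in U}f(\{m\})$. Every assignment $X\subseteq U$ satisfies $0\le F(X)\le\frac32nM$.

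## 4 Approximately $k$-Submodular Maximization: The Lower Bound

**Theorem 4.1.** *For every $0<\rho\le1$ and every $Q$,*
$$\alpha^*(Q)\le12\rho+36(Q+1)e^{-\Lambda(\rho)/2}.$$

The bound is trivial if $\Lambda(\rho)=0$, so assume otherwise. The proof uses three lemmas (see Appendix B). The first supplies the probabilities and weights.

**Lemma 4.2.** *There is a $p\in P$ with positive coordinates such that the weights $w_m=w_\rho(p_m)$ satisfy*
$$W:=\sum_{m\in U}p_mw_m=\max_{S\in\mathcal I}w(S)\ge\frac{\Lambda(\rho)}{\varepsilon\rho}.$$

Set $p_m=w_m=0$ outside $U$. Let $H$ contain each pair $m$ independently with probability $p_m$, and let $\xi_m$ indicate that $m\in H$. For nonempty assignments $X$, define
$$f_H(X)=\rho W+\sum_{m\in X}w_m(\rho-p_m+\xi_m),\qquad h(X)=\rho W+\rho\,w(X),$$
and let both functions vanish at $\emptyset$. Since $w_m>0$ only if $p_m<\rho$, each function is a nonnegative additive function plus a constant on nonempty assignments. Hence both are monotone $k$-submodular. The hard instance is the monotone $\varepsilon$-AS function
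$$F_H=\operatorname{median}\{(1-\varepsilon)f_H,\ h,\ (1+\varepsilon)f_H\}.$$

**Lemma 4.3.** *For every fixed assignment $X$, feasible or not, $\Pr[F_H(X)\ne h(X)]\le2e^{-\Lambda(\rho)/2}$.*

**Lemma 4.4.** *$\mathbb E\max_{S\in\mathcal I}w(S\cap H)\ge W/3$.*

*Proof of Theorem 4.1.* Consider an algorithm with ratio $\alpha$ and at most $Q$ queries. Fix its random choices and run it on $h$. Its queries and output form at most $Q+1$ assignments that do not depend on $H$. By Lemma 4.3, $F_H$ agrees with $h$ on all of them, except with probability $2(Q+1)e^{-\Lambda(\rho)/2}$.

When they agree, the run on $F_H$ is the same as the run on $h$. Its output is feasible and so has value at most $2\rho W$. Otherwise its value is at most $3W$, because $F_H\le\max\{h,f_H\}\le3W$ on $\mathcal I$.

On the other hand, $F_H(S)\ge\frac12w(S\cap H)$. By Lemma 4.4, the expected optimum of $F_H$ is at least $W/6$. Averaging over $H$ and the algorithm's choices gives
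$$\alpha W/6\le2\rho W+6(Q+1)e^{-\Lambda(\rho)/2}W.\qquad\square$$

**Corollary 4.5.** *If $Q\ge9N$, then $\alpha^*(Q)\le85\rho_Q$.*

*Proof.* We may assume that $\rho:=7\rho_Q\le1$. Since $\rho/6>\rho_Q$, Lemma 3.1(a) gives $\Lambda(\rho)\ge6\Lambda(\rho/6)>6\ln Q$. Theorem 4.1 now gives $\alpha^*(Q)\le84\rho_Q+72/Q^2$. Finally, $72/Q^2\le1/N\le\rho_Q$. $\square$

## 5 Approximately $k$-Submodular Maximization: A Matching Algorithm

**Theorem 5.1.** *For every $0<\rho\le1$, there is a randomized algorithm with ratio $\Omega(\rho)$ that makes $O\big((N/(\varepsilon\rho))^4e^{\Lambda(\rho)/32}\big)$ queries. Both implied constants are absolute. The running time may be exponential.*

Let $p$ attain the minimum in (1.1). Call a pair *light* if $p_m\le\rho/2$, and let $\mathcal L$ be the family of feasible assignments that contain only light pairs. Put $T=8\lceil4/(\varepsilon\rho)\rceil$, so that
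$$32\le\varepsilon\rho T\le36 .$$

For $S\in\mathcal L$, define a random subset $A_S$ as follows. Sort $S$ by increasing $p_m$, and cut it into consecutive blocks of $T$ pairs, of which the last may be shorter. Independently for each block, select at most one pair, each with probability $1/T$. Selecting by blocks prevents $A_S$ from containing too many rarely tried pairs. This allows one set of queries to evaluate every $S$.

> **Algorithm 1.**
> 1. Set $x\leftarrow x^0:=(p+\mathbf 1/N)/16$.
> 2. Repeat $T/8$ times: estimate $\Gamma(S)=\mathbb EF(R_x\oplus A_S)$ for all $S\in\mathcal L$, choose $S$ with the largest estimate, and set $x\leftarrow x+\mathbf 1_S/T$.
> 3. Round $x$ by Lemma 5.3. Among the rounded assignment and the feasible singletons, return the one with the largest value of $F$.

At all times, $x\ge x^0$ and $x\in P/4$. We need two lemmas (see Appendix C).

**Lemma 5.2.** *Let $x\in P/4$ satisfy $x\ge x^0$, and let $S\in\mathcal L$. There is a function $Z_S$, computable without queries, such that*
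$$\Gamma(S)=\mathbb E[Z_S(R_x)F(R_x)]\qquad\text{and}\qquad\mathbb E[Z_S(R_x)^2]\le Ne^{\Lambda(\rho)/32}.$$

**Lemma 5.3.** *Given $x\in P/4$, one can sample $I\in\mathcal I$ without queries so that $\mathbb Ef(I)\ge\widetilde f(x)/2$. For group size constraints, this takes polynomial time.*

Let $\varphi^*$ be the final value of $\widetilde f(x)$. Given the final $x$, Step 3 returns an assignment whose expected $F$-value is at least
$$\max\{\varphi^*/4,\ M/2\}\ge(\varphi^*+M)/6.\tag{5.1}$$

*Proof of Theorem 5.1.* We first describe the estimates. By Lemma 5.2, the second moment of $Z_S(R_x)F(R_x)$ is at most $\frac94n^2M^2Ne^{\Lambda(\rho)/32}$. By Chebyshev's inequality, the mean of $\lceil9n^2T^2Ne^{\Lambda(\rho)/32}\rceil$ independent samples is within $M/T$ of $\Gamma(S)$ with probability at least $3/4$.

Take the median of $O(N+\log T)$ such means. Within an iteration, use the same queries for all of the at most $2^N$ sets $S$. By a Chernoff bound and a union bound, all estimates in all iterations are within $M/T$ with probability at least $1/2$. The total number of queries is $O(N^4T^4e^{\Lambda(\rho)/32})$. Assume from now on that the estimates are this accurate.

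Let $O^*$ maximize $f$ over $\mathcal I$, and let $O$ be its set of light pairs. Consider one iteration. Write $\varphi=\widetilde f(x)$ and $\gamma(S)=\mathbb Ef(R_x\oplus A_S)-\varphi\ge0$. By (F1) and (3.1),
$$T\gamma(O)\ge\tfrac34f(O)-\varphi .$$
The chosen set $S$ has $\Gamma(S)\ge\Gamma(O)-2M/T$, and hence
$$(1+\varepsilon)(\varphi+\gamma(S))\ge(1-\varepsilon)(\varphi+\gamma(O))-2M/T .$$
Using $\varepsilon\le1/2$, $\varepsilon T\le36/\rho$ and $\varphi\le\varphi^*$, we obtain
$$\tfrac32T\gamma(S)\ge\tfrac38f(O)-73\varphi^*/\rho-2M.\tag{5.2}$$

Let $A'$ contain each pair of $S$ independently with probability $1/T$. Then $R_x\oplus A'$ is distributed as $R_{x'}$ for some $x'\le x+\mathbf 1_S/T$. By (F2), applied for each outcome of $R_x$, the iteration increases $\widetilde f$ by at least $(1-1/e)\gamma(S)\ge\frac35\gamma(S)$. Summing (5.2) over the $T/8$ iterations gives
$$20\varphi^*\ge\tfrac38f(O)-73\varphi^*/\rho-2M .$$
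Thus $f(O)\le248\varphi^*/\rho+6M$.

Every pair of $O^*\setminus O$ has $x_m\ge\rho/32$, so (F1) gives $f(O^*\setminus O)\le32\varphi^*/\rho$. By subadditivity,
$$\max_{\mathcal I}F\le\tfrac32f(O^*)\le420\varphi^*/\rho+9M .$$
Together with (5.1), this proves the ratio $\Omega(\rho)$. $\square$

*Proof of Theorem 1.1.* The upper bound on $\alpha^*(Q)$ is Corollary 4.5. For the other direction, we may assume $\varepsilon\ge1/N$. Otherwise replace $\varepsilon$ by $1/N$, which enlarges the class of functions and leaves $\rho_Q=1$ by Lemma 3.1(b).

Apply Theorem 5.1 with $\rho=\rho_Q/2$. By Lemma 3.1, $\Lambda(\rho)\le\ln Q$ and $\varepsilon\rho\ge1/(2N)$. The algorithm therefore makes $O(N^8Q^{1/32})$ queries. This is at most $Q$ when $Q\ge CN^9$ and $C$ is large enough. $\square$

## 6 Explicit Ratios for Size Constraints

### 6.1 A Polynomial-Time Algorithm for Group Size Constraints

Consider group size constraints with $B\le n$. Define
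$$D=1+\min_{J_1,J_2,J_3}\Bigg(\max_{g\in J_1}\frac{nk_g}{B_g}+\varepsilon\sqrt{n\sum_{g\in J_2}k_g}+\varepsilon\sum_{g\in J_3}B_g\Bigg).$$
The minimum is over partitions of the groups into three possibly empty classes, and an empty maximum is $0$. Putting every group in $J_3$ shows that $D\le1+\varepsilon B$.

**Theorem 6.1.** *For group size constraints with $B\le n$ and $0<\varepsilon\le1/2$, there is a randomized polynomial-time algorithm with ratio $\Omega(1/D)$. For every $Q\ge9N$, we have $\alpha^*(Q)\le595\ln Q/D$.*

Let $p$ be the vector in Lemma 3.1(c), and now put $T=8n^3$.

> **Algorithm 2.**
> 1. Set $x\leftarrow p/8$.
> 2. Repeat $T/8$ times: estimate $\nabla\widetilde F(x)$, choose $S\in\mathcal I$ maximizing the estimate of $\langle\nabla\widetilde F(x),\mathbf 1_S\rangle$, and set $x\leftarrow x+\mathbf 1_S/T$.
> 3. Finish as in Step 3 of Algorithm 1.

For the analysis, fix a partition attaining $D$. The key lemma is proved in Appendix D.

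**Lemma 6.2.** *Let $x\in P/4$ satisfy $x\ge p/8$, and let $O\in\mathcal I$ use only groups in $J_2\cup J_3$. Then*
$$\langle\nabla\widetilde F(x),\mathbf 1_O\rangle\ge\tfrac38f(O)-4D\big(\widetilde f(x)+M\big).$$

*Proof of Theorem 6.1.* Let $R_x^{-e}$ be $R_x$ with $e$ unassigned. For $m=(e,i)$, we have $\partial_m\widetilde F(x)=\mathbb E\Delta_mF(R_x^{-e})$. The variable inside this expectation has absolute value at most $\frac32nM$. So $O(n^4\log N)$ samples per coordinate and iteration make all estimates accurate to $M/n$, with probability at least $1/2$. Assume that they are. Choosing $S$ is a maximum-weight bipartite $b$-matching problem between elements and groups. Hence the algorithm runs in polynomial time.

Let $O^*$ maximize $f$ over $\mathcal I$, and let $O$ be its part in $J_2\cup J_3$. Along any direction $\mathbf 1_S$ with $S\in\mathcal I$, the second derivative of $\widetilde F$ has absolute value at most $3n^3M$. By Taylor's theorem, each iteration increases $\widetilde F$ by at least $(\langle\nabla\widetilde F(x),\mathbf 1_O\rangle-3M)/T$. Summing and applying Lemma 6.2 gives
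$$\tfrac32\varphi^*\ge\tfrac18\Big(\tfrac38f(O)-4D(\varphi^*+M)-3M\Big),$$
where $\varphi^*$ is again the final value of $\widetilde f$. Every pair of $O^*\setminus O$ has $x_m\ge1/(8D)$, so $f(O^*\setminus O)\le8D\varphi^*$ by (F1). Thus $f(O^*)=O(D(\varphi^*+M))$, and (5.1) gives the ratio.

For the lower bound, take any $\rho$ with $\Lambda(\rho)\le\ln Q$, and put $\tau=\varepsilon\rho/2$. If $p_g\le\rho/2$, the term of group $g$ in (1.3) is at least
$$2\tau B_g\ln(1+\tau/p_g)\ge\min\{\tau B_g,\ \tau^2nk_g\}.\tag{6.1}$$
Consider the partition with $J_1=\{g:p_g>\rho/2\}$, $J_3=\{g:p_g\le\tau\}$, and the other groups in $J_2$. By (6.1),
$$\tau^2n\sum_{g\in J_2}k_g+\tau\sum_{g\in J_3}B_g\le\ln Q .$$
Therefore $D\le1+\frac2\rho(1+\sqrt{\ln Q}+\ln Q)\le7\ln Q/\rho$. So $\rho_Q\le7\ln Q/D$, and Corollary 4.5 completes the proof. $\square$

### 6.2 Consequences for the IS Constraints

**Corollary 6.3.** *The ratios in Table 1 hold under the assumptions stated there.*

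*Proof.* The last row is Theorem 1.1 with Lemma 3.1(c). In the other rows, $\ln Q=\Theta(\ln n)$.

In the first row, Theorem 6.1 achieves the stated order. Conversely, suppose that $\varepsilon\rho B>\ln Q/(\gamma\ln n)$. Then $\varepsilon\rho B\ge1$, so every logarithm in (1.3) is at least $\gamma\ln n$, and $\Lambda(\rho)>\ln Q$. Hence $\rho_Q=O(1/(\varepsilon B))$.

In the second row, $\Lambda(\rho)=s\ln(1+(s-\varepsilon)_+)$ with $s=\varepsilon\rho n$. This equals $\ln Q$ at $s=\Theta(\log n/\log\log n)$.

In the third row, $\Lambda(\rho)=0$ for $\rho\le b/n$, and $\Lambda(\rho)\le\varepsilon^2\rho^2nk$ always. This gives the lower bound on $\rho_Q$. For $\rho\ge2b/n$, (6.1) gives $\Lambda(\rho)\ge\min\{\tau kb,\tau^2nk\}$. Since $kb^2\ge n\ln n$, this exceeds $\ln Q$ once $\tau$ is a large enough constant multiple of $\sqrt{\ln n/(nk)}$. $\square$

The next two examples follow from Theorem 6.1. They show that neither of the IS and TS problems is always the easier one.

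**Example 6.4.** For an integer $s\ge2$, let $n=s^4$, $k=s^2$, $B=s^3$ and $\varepsilon=s^{-2}$. The guarantees of [17] have order $n^{-1/4}$.

If all budgets but one equal $1$, put the large type in $J_2$ and the others in $J_3$. Then $D\le3$, so a constant ratio is achievable in polynomial time.

With equal budgets, or under TS, we have $D\ge s/2$. Indeed, either $J_1$ is nonempty, or one of $J_2,J_3$ covers at least half of the types. Polynomially many queries then give a ratio of only $O(n^{-1/4}\log n)$.

**Example 6.5.** Let $n$ be an even square, $k=2$, $\varepsilon=1/2$, $B_1=n/2$ and $B_2=\sqrt n$. Whichever class contains the second type, $D\ge\sqrt n/2$. So the best IS ratio with polynomially many queries is $O(n^{-1/2}\log n)$. Under TS with the same total budget, $D\le5$, and a constant ratio is achievable.

## 7 Conclusion and Discussion

For $\varepsilon\le1/2$ and $Q\ge C(nk)^9$, the function $\Lambda$ determines the best ratio for $\varepsilon$-AS maximization under any matroid on the pairs, up to an absolute constant. For IS constraints with $B\le n$, it is a sum of one term per type. The greedy guarantee of [17] has the optimal order for small budgets, and can be polynomially far from optimal for others. The hard instances approximate functions that are additive apart from a constant, so the difficulty comes from the error and the constraint.

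We have not optimized the constants. In particular, our results do not determine the best constant ratio for IS constraints as $\varepsilon\to0$. We also leave open whether a polynomial-time algorithm can avoid the logarithmic loss in Theorem 6.1.

## Appendix A. Proofs in Section 3

*Proof of Lemma 3.1.* The minimum in (1.1) is attained, since its objective is lower semicontinuous on the compact set $P$ and finite at $\mathbf 1/N$.

(a) This follows from $w_{\theta\rho}\le w_\rho$.

(b) Taking $p=\mathbf 1/N$ gives $\Lambda(\rho)\le\varepsilon\rho n\ln(1+\varepsilon\rho N)$. This is at most $\ln2$ when $\varepsilon\rho N\le1$.

(c) Choose uniformly random disjoint subsets of $V$ of sizes $B_g$. Give each element of the $g$-th subset a uniformly random type from group $g$. The resulting assignment $S$ is feasible and contains each pair of group $g$ with probability $p_g$. So the stated vector lies in $P$, and it shows that $\Lambda(\rho)\le\varepsilon\rho\sum_gB_gw_\rho(p_g)$.

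For the converse, note that $w_\rho(t)=\max\{0,\ln(1-\varepsilon+\varepsilon\rho/t)\}$ is convex and nonincreasing. For any $q\in P$, the average of $q_m$ over the pairs of group $g$ is at most $p_g$. By Jensen's inequality, the random $S$ above satisfies
$$\mathbb E\sum_{m\in S}w_\rho(q_m)\ge\sum_gB_gw_\rho(p_g).\qquad\square$$

## Appendix B. Proofs in Section 4

*Proof of Lemma 4.2.* The function $\Phi(t)=\int_0^tw_\rho(s)\,ds$ is continuous on $[0,1]$. It has finite derivative $w_\rho(t)$ for $t>0$ and infinite derivative at $0$. Let $p$ maximize $\sum_m\Phi(p_m)$ over $P$. If some coordinate of $p$ were zero, a small move toward $\mathbf 1/N$ would increase the sum. So all coordinates are positive.

For $S\in\mathcal I$, the derivative in the direction $\mathbf 1_S-p$ is $w(S)-W$, and it must be nonpositive. Since $p\in P$, we also have $W\le\max_Sw(S)$. Thus $W=\max_Sw(S)$, which is at least $\Lambda(\rho)/(\varepsilon\rho)$ by (1.1). $\square$

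*Proof of Lemma 4.3.* Assume $X\neq\emptyset$. For $z\ge0$ and $s\in\{-1,1\}$, comparing power series gives
$$e^{sz}-1-sz\le e^z-1-z\le\tfrac12z(e^z-1).$$
Our choice of weights gives $p_m(e^{w_m}-1)\le\varepsilon\rho$. Therefore
$$\ln\mathbb Ee^{sw_m(\xi_m-p_m)}\le p_m(e^{sw_m}-1-sw_m)\le\tfrac12\varepsilon\rho w_m .$$
Since $f_H(X)-h(X)=\sum_{m\in X}w_m(\xi_m-p_m)$, independence and Markov's inequality give
$$\Pr\Big[s\big(f_H(X)-h(X)\big)>\tfrac\varepsilon2h(X)\Big]\le\exp\Big(\tfrac{\varepsilon\rho}2w(X)-\tfrac\varepsilon2h(X)\Big)=e^{-\varepsilon\rho W/2}\le e^{-\Lambda(\rho)/2}.$$
Outside these two events, $f_H(X)\ge h(X)/2$, and so $|f_H(X)-h(X)|\le\varepsilon f_H(X)$. The median defining $F_H(X)$ is then $h(X)$. $\square$

*Proof of Lemma 4.4.* Scan $U$ by decreasing weight, starting from $G=\emptyset$. Call $m$ *available* if $G\cup\{m\}\in\mathcal I$ when $m$ is scanned. Add $m$ to $G$ if it is available and lies in $H$. The availability of $m$ is independent of $\xi_m$.

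Let $J$ be a prefix of the order. An unavailable pair of $J$ is spanned by $G\cap J$ in $\mathcal M$, or shares an element with a pair of $G\cap J$. Since $p\in P$, the pairs of each kind have total $p$-mass at most $|G\cap J|$. Hence
$$\mathbb E|G\cap J|=\sum_{m\in J}p_m\Pr[m\text{ is available}]\ge p(J)-2\,\mathbb E|G\cap J|.$$
So $\mathbb E|G\cap J|\ge p(J)/3$ for every prefix. The vector $w$ is a nonnegative combination of incidence vectors of prefixes, and thus $\mathbb Ew(G)\ge W/3$. $\square$

## Appendix C. Proofs in Section 5

*Proof of Lemma 5.2.* For $m=(e,i)$, define
$$z_m(R)=\frac{u_e}{x_m}\mathbf 1[m\in R]-\mathbf 1[e\text{ is unassigned in }R].$$
Passing from $R_x$ to $R_x\oplus\{m\}$ multiplies the probability of each outcome $R$ by $1+z_m(R)$. Under the law of $R_x$,
$$\mathbb Ez_m=0,\qquad\mathbb Ez_m^2=\frac{u_e(u_e+x_m)}{x_m}\le\frac1{x_m}.\tag{C.1}$$
The variables $z_m$ for $m\in S$ are independent, because they concern different elements. For a fixed $A\subseteq S$, the density of $R_x\oplus A$ with respect to $R_x$ is $\prod_{m\in A}(1+z_m)$. Averaging over $A_S$ gives the density
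$$Z_S=\prod_{\text{blocks }K}\Big(1+\frac1T\sum_{m\in K}z_m\Big).$$
This proves the identity for $\Gamma(S)$. By (C.1),
$$\mathbb EZ_S^2\le\prod_{\text{blocks }K}\Big(1+\max_{m\in K}\frac1{Tx_m}\Big).$$

Since $x_m\ge1/(16N)$ and $T\ge64$, the first block contributes at most $1+N/4\le N$. For a light pair, $x_m\ge p_m/16$ gives
$$1+\frac1{Tx_m}\le1+\frac{\varepsilon\rho}{2p_m}\le e^{w_\rho(p_m)}.$$
The values $w_\rho(p_m)$ are nonincreasing along the order of $S$. So their maximum on each later block is at most their average on the preceding block, which has exactly $T$ pairs. The later blocks together contribute at most
$$\exp\Big(\frac1T\sum_{m\in S}w_\rho(p_m)\Big)\le\exp\Big(\frac{\Lambda(\rho)}{\varepsilon\rho T}\Big)\le e^{\Lambda(\rho)/32}.\qquad\square$$

*Proof of Lemma 5.3.* Discard the pairs with $x_m=0$. Let $Y$ contain each remaining pair independently with probability $x_m$. The set $Y$ need not be an assignment.

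We first order the pairs as in [6]. For every nonempty set $J$ of pairs, $x\in P/4$ implies
$$\sum_{m\in J}x_m\Pr[m\in\operatorname{span}(Y\cap J)]\le\tfrac14\mathbb E|Y\cap J|=\tfrac14x(J).$$
So some $m\in J$ is spanned by $Y\cap J$ with probability at most $1/4$. Place it last and recurse on $J\setminus\{m\}$. In the resulting order, each pair is spanned by the earlier members of $Y$ with probability at most $1/4$. For group size constraints, every order has this property by Markov's inequality, so no search is needed.

Call $m$ *clear* if it is not spanned by the earlier members of $Y$, and $Y$ contains no other pair with the same element. This event has probability at least $1/2$. It depends only on $Y\setminus\{m\}$, and it is preserved when pairs are removed from $Y$. Let $I$ be the set of clear members of $Y$. Then $I\in\mathcal I$ and $\Pr[m\in I]\ge x_m/2$.

Let $\widehat Y$ consist of the pairs of $Y$ that share their element with no other pair of $Y$. It is an assignment containing $I$. Fix an order on $V$, and let $X_{<e}$ denote the part of $X$ on the elements before $e$. By diminishing returns,
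$$f(I)\ge\sum_{m=(e,i)}\mathbf 1[m\in I]\,\Delta_mf(\widehat Y_{<e}).$$

Fix $m=(e,i)$ and condition on $m\in I$. Let $m'=(e',i')$ with $e'\ne e$. Given also all other coordinates of $Y$, the probability that $m'\in Y$ is at most $x_{m'}$, because removing $m'$ keeps $m$ clear. Consequently,
$$\Pr[m'\in\widehat Y\mid m\in I,\ \widehat Y_{<e'}]\le x_{m'} .$$
Reveal $\widehat Y_{<e}$ one element at a time. Whenever an element is unassigned, use fresh randomness to give it a type, or none, so that its overall conditional type probabilities equal those of $x$. This produces a copy of $(R_x)_{<e}$ that contains $\widehat Y_{<e}$. By diminishing returns again,
$$\mathbb Ef(I)\ge\sum_{m=(e,i)}\frac{x_m}2\,\mathbb E\Delta_mf\big((R_x)_{<e}\big)=\tfrac12\widetilde f(x).\qquad\square$$

## Appendix D. Proofs in Section 6

*Proof of Lemma 6.2.* Write $R=R_x$ and $\varphi=\widetilde f(x)$. Split $O$ into $O_2$ and $O_3$ according to the classes $J_2$ and $J_3$.

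For $m=(e,i)\in O_3$, the $\varepsilon$-AS inequalities give
$$\partial_m\widetilde F(x)\ge(1-\varepsilon)\partial_m\widetilde f(x)-2\varepsilon\,\mathbb Ef(R^{-e})\ge\tfrac12\partial_m\widetilde f(x)-2\varepsilon\varphi.\tag{D.1}$$

For $O_2$, we bound all the errors together. The Efron–Stein inequality [1] states that $\operatorname{Var}Z\le\sum_e\mathbb E(Z-Z_e)^2$ whenever $Z$ is a function of independent variables and $Z_e$ does not depend on the $e$-th variable. Each difference $f(R)-f(R^{-e})$ lies in $[0,M]$, and these differences sum to at most $f(R)$. Hence $\operatorname{Var}f(R)\le M\varphi$, and $\mathbb E[f(R)^2]\le(\varphi+M)^2$.

Let $G=F-f$, so that $|G|\le\varepsilon f$. With $z_m$ as in Appendix C, we have $\partial_m\widetilde G(x)=\mathbb E[G(R)z_m(R)]/u_e$. The variables $z_m$ for $m\in O_2$ are independent, and $u_e\ge3/4$. Cauchy–Schwarz, (C.1) and $x\ge p/8$ therefore give
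$$\Big|\sum_{m\in O_2}\partial_m\widetilde G(x)\Big|\le\tfrac43\varepsilon(\varphi+M)\sqrt{\sum_{m\in O_2}\frac1{x_m}}\le4\varepsilon(\varphi+M)\sqrt{n\sum_{g\in J_2}k_g}.\tag{D.2}$$

Finally, diminishing returns and (3.1) give
$$\sum_{m\in O}\partial_m\widetilde f(x)\ge\mathbb Ef(R\oplus O)-\varphi\ge\tfrac34f(O)-\varphi .$$
All the terms $\partial_m\widetilde f(x)$ are nonnegative, and $|O_3|\le\sum_{g\in J_3}B_g$. Combining this with (D.1) and (D.2),
$$\langle\nabla\widetilde F(x),\mathbf 1_O\rangle\ge\tfrac38f(O)-\tfrac12\varphi-4(D-1)(\varphi+M)\ge\tfrac38f(O)-4D(\varphi+M).\qquad\square$$
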